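\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\vt}{\vartheta}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\vd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\convl}{\xrightarrow[N\to\infty]{\mathrm{law}}}
\newcommand{\convp}{\xrightarrow{\PP}}

\begin{document}

\title{Efficient estimation of drift, volatility and thresholds\\ of an ergodic threshold diffusion, from low to high frequency}
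\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
An ergodic diffusion, whose drift and volatility are constant between finitely many thresholds, is observed at $N$ times with lag $h_N$. We assume only that $h_N$ is bounded and $T_N=Nh_N\to\infty$. We show that the posterior mean estimates the drifts at rate $\sqrt{T_N}$, the volatilities at rate $\sqrt N$, and every unknown threshold at which the volatility jumps at rate $N$. The limit has a Gaussian part and an independent Poisson part, and the latter does not depend on the lag. The estimator attains the local asymptotic minimax bound for all parameters. Mazzonetto and Pigato obtained a central limit theorem for the drift with one known threshold when $T_Nh_N\to0$. We also show that their estimators have a bias of exact order $\sqrt{h_N}$, so that they are inconsistent for a fixed lag.
\end{abstract}

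\noindent\textbf{AMS 2020:} primary: 62F12; secondary: 62M05; 62F15; 60J60.

\section{Introduction}

Let $X$ solve the stochastic differential equation
\begin{equation}\label{eq:sde}
X_t=x_0+\int_0^t\sigma(X_s)\vd W_s+\int_0^t b(X_s)\vd s,\qquad t\ge0,
\end{equation}
where $x_0$ is deterministic and the coefficients are step functions. Given $d\geq 1$ thresholds $r_1<\dots<r_d$, and $r_0=-\infty$, $r_{d+1}=\infty$,
\[
b(x)=b_j,\qquad \sigma(x)=\sigma_j>0\qquad\text{for }x\in I_j:=[r_j,r_{j+1})\cap\RR,\quad j=0,\dots,d.
\]
There is a unique strong solution \cite{LeGall}. We take $b_0>0>b_d$, which makes $X$ ergodic. The data are $X_{kh_N}$, $k=0,\dots,N$, and $T_N=Nh_N$ is the time horizon.

Mazzonetto and Pigato \cite{MP} study this model with one known threshold. For two explicit drift estimators they obtain a central limit theorem when $T_N\to\infty$ and $T_Nh_N\to0$ (their Theorem~2). They also state one for a fixed lag (their Theorem~1).

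Our main result, Theorem~\ref{th:main}, goes further in three respects. First, it covers all sampling schemes with
\begin{equation}\label{eq:sampling}
\sup_N h_N<\infty\qquad\text{and}\qquad T_N\to\infty,
\end{equation}
so the lag may be fixed or may vanish at any speed. Second, the number of thresholds is arbitrary, drifts and volatilities are estimated jointly, and any threshold at which the volatility jumps may be unknown too. Third, the estimator is asymptotically efficient for every parameter, at low as well as at high frequency (Theorem~\ref{th:opt}).

The estimator is the posterior mean for the exact likelihood, and it has no closed form. Some change of estimator is unavoidable. By Proposition~\ref{prop:bias}, the estimators of \cite{MP} lose the rate $\sqrt{T_N}$ as soon as $T_Nh_N$ is unbounded, and they are inconsistent for a fixed lag. In particular, Theorem~1 of \cite{MP}, in the version of March 2024, does not hold as stated.

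\paragraph{Related work.}
For $d=1$ and a known threshold, drift estimation from a continuous record is treated in \cite{LP20}, and volatility estimation at high frequency in \cite{LP18}. For threshold Ornstein--Uhlenbeck processes, see \cite{MPou,HZ} at high frequency and \cite{HX} for moment estimators at a fixed lag. Thresholds are estimated from a continuous record in \cite{Kut,SC}, and an approximate likelihood for discrete data is proposed in \cite{YTR}. Efficiency theory for smooth coefficients is developed in \cite{DF,Gobet}.

The closest results on the threshold concern the driftless, null recurrent model with $d=1$. Brutsche and Rohde \cite{BR} obtain a Poisson-type limit for the maximum likelihood estimator on a fixed horizon, with known volatilities. Brutsche, Hahn and Rohde \cite{BHR} allow unknown volatilities and lags $N^{-\gamma}$, $0\le\gamma<1$. Using self-similarity, they find the optimal rate $N^{(1+\gamma)/2}$ and a limit that does not depend on $\gamma$. The Poisson process below is theirs, with the invariant density in place of a local time. For the ergodic model \eqref{eq:sde} we know of no earlier joint limit theorem for drift, volatility and thresholds, and of no efficiency result at a fixed lag.

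We pass from likelihood ratios to estimators by the method of Ibragimov and Khasminskii \cite{IK}, which is applied to threshold autoregressions in \cite{CK}. Limits with a Gaussian and a Poisson factor are known for independent data whose density has a jump \cite{GS,CH}. The resolvent of \eqref{eq:sde} is computed in \cite{JLZ}. The work here lies in obtaining regularity of the likelihood, and separation of the parameters, uniformly in the lag.

\paragraph{Outline.}
Section~\ref{sec:results} contains the results and some comments. All proofs are in Section~\ref{sec:proofs}.

\section{The estimator and its limit theory}\label{sec:results}

Let $J\subset\{1,\dots,d\}$, possibly empty, index the unknown thresholds. The parameter is
\[
\vt=(b,\sigma,r_J)\in\RR^D,\qquad b=(b_0,\dots,b_d),\quad\sigma=(\sigma_0,\dots,\sigma_d),\quad D=2d+2+|J|.
\]
It ranges over the open convex set $\Theta$ defined by $b_0>0>b_d$, $\sigma_j>0$ and $r_1<\dots<r_d$. We write $p^\vt_t(x,y)$ for the transition density. The speed density and the invariant density are
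\[
m(x)=\frac{2}{\sigma(x)^2}\exp\Big(\int_0^x\frac{2b(y)}{\sigma(y)^2}\vd y\Big),\qquad \mu=\frac{m}{\int m}.
\]
We identify densities with the corresponding measures. The symbols $\PP_\mu$ and $\EE_\mu$ refer to the stationary process.

\subsection{Joint inference of drift, volatility and thresholds}

Fix a continuous probability density $\pi$ with compact support in $\Theta$. Our estimator is
\begin{equation}\label{eq:est}
\widetilde\vt_N=(\widetilde b_N,\widetilde\sigma_N,\widetilde r_N):=\frac{\int\vt\,\cL_N(\vt)\pi(\vt)\vd\vt}{\int \cL_N(\vt)\pi(\vt)\vd\vt},
\qquad
\cL_N(\vt):=\prod_{k=0}^{N-1}p^\vt_{h_N}(X_{kh_N},X_{(k+1)h_N}).
\end{equation}
The true parameter is deterministic and belongs to the open set
\[
\Theta_\pi:=\{\vt\in\Theta:\ \pi(\vt)>0,\ \sigma_{l-1}\ne\sigma_l\text{ for all }l\in J\}.
\]
Let $\Lambda_N$ be the diagonal matrix that multiplies $b$ by $\sqrt{T_N}$, $\sigma$ by $\sqrt N$ and $r_J$ by $N$.

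The Gaussian part of the limit is described by an information matrix. For $h>0$ put
\[
\cI_h(\vt):=\EE_\mu[ss^{\top}],\qquad s=\big(h^{-1/2}\nabla_b,\ \nabla_\sigma\big)\log p_h^\vt(X_0,X_h),
\]
and put
\[
\cI_0(\vt):=\operatorname{diag}\Big(\frac{\mu(I_0)}{\sigma_0^2},\dots,\frac{\mu(I_d)}{\sigma_d^2},\frac{2\mu(I_0)}{\sigma_0^2},\dots,\frac{2\mu(I_d)}{\sigma_d^2}\Big).
\]
By Lemma~\ref{lem:info}, $\cI_h(\vt)$ is positive definite and continuous in $(h,\vt)\in[0,\infty)\times\Theta$.

For the Poisson part, let $\lambda_l^\pm:=\mu(r_l\pm)$ be the one-sided limits of the invariant density, so that $\lambda_l^-/\lambda_l^+=\sigma_l^2/\sigma_{l-1}^2$. Let $\Pi_l$, $l\in J$, be independent Poisson point processes on $\RR$, with intensity $\lambda_l^\pm$ on $\{\pm v>0\}$. We use the signed count $\Pi_l(v):=\Pi_l([0,v))$ for $v\ge0$ and $\Pi_l(v):=-\Pi_l([v,0))$ for $v<0$. Set
\[
Z^{(l)}(v):=\Big(\frac{\lambda_l^-}{\lambda_l^+}\Big)^{\Pi_l(v)}e^{(\lambda_l^+-\lambda_l^-)v},
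\qquad
\zeta_l:=\frac{\int vZ^{(l)}(v)\vd v}{\int Z^{(l)}(v)\vd v}.
\]
Since $\lambda_l^+\neq\lambda_l^-$, the law of large numbers shows that $Z^{(l)}$ a.s.\ decays exponentially at $\pm\infty$. So $\zeta_l$ is well defined.

\begin{theorem}\label{th:main}
Assume \eqref{eq:sampling} and let $\vt\in\Theta_\pi$.
\begin{enumerate}[i)]
\item If $h_N\to h_\infty\in[0,\infty)$, then for every sequence $\vt^N\to\vt$, under $\PP_{\vt^N}$,
\[
\Lambda_N(\widetilde\vt_N-\vt^N)\convl\chi:=\big(\xi,(\zeta_l)_{l\in J}\big),
\]
where $\xi\sim\cN(0,\cI_{h_\infty}(\vt)^{-1})$ is independent of $(\zeta_l)_{l\in J}$.
\item Whether or not $h_N$ converges, under $\PP_\vt$,
\[
\cI_{h_N}(\widetilde\vt_N)^{1/2}\begin{pmatrix}\sqrt{T_N}\,(\widetilde b_N-b)\\ \sqrt N\,(\widetilde\sigma_N-\sigma)\end{pmatrix}\convl\cN(0,\operatorname{Id}),
\qquad
N(\widetilde r_N-r_J)\convl(\zeta_l)_{l\in J},
\]
jointly and with independent limits.
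\end{enumerate}
\end{theorem}

This theorem is proved in Section~\ref{sec:end}. For $d=1$ and $h_\infty=0$, the variances $\sigma_j^2/\mu(I_j)$ of the drift estimators are those of \cite[Theorem~2]{MP}.

\subsection{Optimality}

Given a sequence $\vt^N$, define the local likelihood ratio
\[
Z_N(z):=\cL_N(\vt^N+\Lambda_N^{-1}z)/\cL_N(\vt^N),\qquad z=(u,v)\in\RR^{2d+2}\times\RR^J.
\]
Throughout, $|\cdot|$ is the maximum norm.

\begin{theorem}\label{th:opt}
Assume \eqref{eq:sampling}, $h_N\to h_\infty$ and $\vt\in\Theta_\pi$, and write $\cI=\cI_{h_\infty}(\vt)$.
\begin{enumerate}[i)]
\item If $\vt^N\to\vt$, the finite-dimensional distributions of $Z_N$ under $\PP_{\vt^N}$ converge to those of
\[
Z(u,v):=\exp\Big(u\cdot\Delta-\frac12u^\top\cI u\Big)\prod_{l\in J}Z^{(l)}(v_l),
\]
where $\Delta\sim\cN(0,\cI)$ is independent of $(\Pi_l)_{l\in J}$.
\item Let $a\in\RR^D$. Every sequence of estimators $\vt_N^*$ satisfies
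\[
\liminf_{K\to\infty}\ \liminf_{N\to\infty}\ \sup_{|\Lambda_N(\vt'-\vt)|\le K}\EE_{\vt'}\Big[\big(a\cdot\Lambda_N(\vt^*_N-\vt')\big)^2\wedge K^3\Big]\ \ge\ \EE\big[(a\cdot\chi)^2\big].
\]
For $\vt_N^*=\widetilde\vt_N$, both limits exist and equality holds.
\end{enumerate}
\end{theorem}

Part i) is proved in Section~\ref{sec:local} and part ii) in Section~\ref{sec:end}. With $v=0$, part i) is local asymptotic normality in $(b,\sigma)$. The law of $\xi$ does not depend on $J$, so drifts and volatilities are estimated as accurately as would be possible with all thresholds known.

\subsection{Bias of the discretized estimators}

Let $d=1$ and $r_1=0$, and write $b_-=b_0$, $b_+=b_1$ and $h=h_N$. With $Q_N^\pm=h\sum_{k<N}\ind{\{\pm X_{kh}\ge0\}}$, the two estimators of \cite{MP} are
\[
\widehat b^\pm_N=\frac1{Q_N^\pm}\sum_{k<N}\ind{\{\pm X_{kh}\ge0\}}(X_{(k+1)h}-X_{kh}),
\qquad
\overline b^\pm_N=\frac{\mp1}{Q_N^\pm}\sum_{k<N}\ind{\{X_{kh}X_{(k+1)h}<0\}}|X_{(k+1)h}|.
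\]

\begin{proposition}\label{prop:bias}
Assume \eqref{eq:sampling} and put $\epsilon(h):=h^{-1}\int_0^h\PP_\mu(X_0>0>X_t)\vd t$. Then
\[
\widehat b^\pm_N=b_\pm\pm\frac{(b_-+|b_+|)^2}{|b_\mp|}\,\epsilon(h_N)+O_\PP(T_N^{-1/2}),
\]
and the same holds for $\overline b^\pm_N$. Moreover $c\sqrt{h_N}\le\epsilon(h_N)\le C\sqrt{h_N}$ for some $c,C>0$. Hence these estimators are consistent if and only if $h_N\to0$, and $\sqrt{T_N}$-consistent if and only if $T_Nh_N$ is bounded.
\end{proposition}

This is proved in Section~\ref{sec:bias}.

\subsection{Comments on the results}

\paragraph{The fixed-lag statement of \cite{MP}.}
Its proof uses the identity $\EE_\mu[|X_h|\ind{\{X_0X_h<0\}}]=h|b_+|b_-/(b_-+|b_+|)$. This cannot hold for all $h$, because the left side is at most $\EE_\mu|X_0|$. The term $-h(b_-+|b_+|)\epsilon(h)$ is missing on the right. Proposition~\ref{prop:bias} does not contradict the high frequency theorem of \cite{MP}.

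\paragraph{Why the threshold limit does not depend on the lag.}
At $r_l$, the transition density jumps by the factor $\sigma_{l-1}^2/\sigma_l^2$ for every lag. The expected number of observations within distance $1/N$ of $r_l$ is governed by $\mu$ alone. These two quantities determine the law of $\zeta_l$.

\paragraph{The role of $\pi$.}
The limits do not involve $\pi$, and the convergence in Theorem~\ref{th:main}-i) is uniform on compact subsets of $\Theta_\pi$. By a diagonal argument, one may therefore let the sets $\{\pi>0\}$ exhaust $\Theta$ slowly with $N$. This gives an estimator that needs no prior bounds on $\vt$.

\paragraph{Limits of the result.}
The condition $T_N\to\infty$ is necessary: on a bounded horizon, Girsanov's theorem bounds the relative entropy between any two values of $b$. We do not treat unbounded lags, nor unknown thresholds at which only the drift jumps.

\section{Technical tools and proofs}\label{sec:proofs}

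Section~\ref{sec:density} deals with the transition density and Section~\ref{sec:lln} with ergodic averages. The likelihood is studied locally in Section~\ref{sec:local} and globally in Section~\ref{sec:global}. The letters $c,C$ denote positive constants that may change from line to line and never depend on $N$.

\subsection{Resolvent kernel and transition density}\label{sec:density}

We use the following classical facts on one-dimensional diffusions \cite[Chapter~4]{IM}, \cite[Chapter~II]{BS}. The kernel $p_t(x,y)/m(y)$ is positive, symmetric and jointly continuous in $(t,x,y)$. For $\lambda>0$, the Laplace transform in $t$ of $p_t(x,y)$ is a bounded continuous function of $x$. It is $C^1$ away from $y$, and it solves $\frac12\sigma^2f''+bf'=\lambda f$ away from $y$ and the thresholds. Its derivative jumps by $-2/\sigma(y)^2$ at $y$.

Let $q=q_{\eta,\rho}$ be the transition density at time $1$ of \eqref{eq:sde} with drifts $\beta_j$, volatilities $\sigma_j$ and thresholds $\rho_l$, where $\eta=(\beta,\sigma)$. No sign condition is imposed on $\beta$. By Brownian scaling,
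\begin{equation}\label{eq:scaling}
p_t^\vt(x,y)=t^{-1/2}\,q_{(\sqrt t\,b,\sigma),\,r/\sqrt t}\big(x/\sqrt t,\ y/\sqrt t\big).
\end{equation}
For $L\ge1$, let $\cP_L$ be the convex set of $(\eta,\rho)$ such that
\[
|\beta_j|\le L,\qquad 1/L\le\sigma_j\le L,\qquad \rho_{l+1}-\rho_l\ge1/L.
\]
The gaps have no upper bound, which will let us treat all small lags at once. In this subsection the constants depend only on $d$ and $L$. When we work with $q$, the regimes $I_j$ are those defined by $\rho$, and
\[
w(x):=\sum_{l=1}^de^{-|x-\rho_l|}.
\]
Let $g_j$ be the density of $\cN(\beta_j,\sigma_j^2)$.

\begin{lemma}\label{lem:density}
For $(\eta,\rho)\in\cP_L$, $x\in I_i$ and $y\in I_j$,
\[
q_{\eta,\rho}(x,y)=\ind{\{i=j\}}g_j(y-x)+R_{ij}(x,y,\eta,\rho).
\]
The function $R_{ij}$ is $C^2$ in all variables, up to the boundary of this domain. It is bounded, together with its derivatives of order one and two, by $Cw(x)e^{-|x-y|}$. In particular, on each such domain $q$ and these derivatives of $q$ are bounded by $Ce^{-|x-y|}$.
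\end{lemma}

\begin{proof}
\textit{Step 1: a linear system for the resolvent.}
Write $\lambda=\omega^2$ with $\operatorname{Re}\omega\ge c_0$, where $c_0$ is large. Put
\[
\Phi_j=\sqrt2\,\sigma_j\,\omega\Big(1+\frac{\beta_j^2}{2\sigma_j^2\omega^2}\Big)^{1/2},
\qquad
\phi_j^\pm=\frac{\Phi_j\pm\beta_j}{\sigma_j^2}=\frac{\sqrt2\,\omega}{\sigma_j}+O(1).
\]
These functions are holomorphic in $\omega$, and their $\eta$-derivatives are $O(|\omega|)$. The Brownian motion with parameters $(\beta_j,\sigma_j)$ has resolvent kernel $G_j(x,y)=\Phi_j^{-1}e^{-\phi_j^\pm|x-y|}$ for $\pm(x-y)\ge0$.

Fix $y$ in the interior of $I_j$ and take $\omega$ real for the moment. By the facts recalled above, the Laplace transform of the transition density equals, for $x\in I_i$,
\[
\ind{\{i=j\}}G_j(x,y)+\widehat R(\omega),\qquad
\widehat R(\omega)=A_ie^{-\phi_i^+(x-\rho_i)}+B_{i+1}e^{-\phi_i^-(\rho_{i+1}-x)}.
\]
Here and below the terms containing $A_0$ or $B_{d+1}$ are absent. Put
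\begin{align*}
A_l^{\rm in}&=A_{l-1}e^{-\phi_{l-1}^+(\rho_l-\rho_{l-1})}+\ind{\{j=l-1\}}\Phi_j^{-1}e^{-\phi_j^+(\rho_l-y)},\\
B_l^{\rm in}&=B_{l+1}e^{-\phi_l^-(\rho_{l+1}-\rho_l)}+\ind{\{j=l\}}\Phi_j^{-1}e^{-\phi_j^-(y-\rho_l)}.
\end{align*}
The $C^1$ conditions at $\rho_l$ are
\[
A_l+B_l^{\rm in}=B_l+A_l^{\rm in},\qquad -\phi_l^+A_l+\phi_l^-B_l^{\rm in}=\phi_{l-1}^-B_l-\phi_{l-1}^+A_l^{\rm in},
\]
that is,
\begin{equation}\label{eq:scatter}
\begin{pmatrix}A_l\\B_l\end{pmatrix}
=\frac1{\phi_l^++\phi_{l-1}^-}
\begin{pmatrix}\phi_{l-1}^++\phi_{l-1}^-&\phi_l^--\phi_{l-1}^-\\ \phi_{l-1}^+-\phi_l^+&\phi_l^++\phi_l^-\end{pmatrix}
\begin{pmatrix}A_l^{\rm in}\\B_l^{\rm in}\end{pmatrix}.
\end{equation}
We write this system as $V=SV+F$, where $V=(A_l,B_l)_{1\le l\le d}$ and $F$ collects the terms containing $y$.

\textit{Step 2: bounds for complex $\omega$.}
The matrix in \eqref{eq:scatter}, with its prefactor, is bounded together with its $\eta$-derivatives, uniformly for large $c_0$. We have $\operatorname{Re}\phi_j^\pm\ge\alpha$, where $\alpha\to\infty$ as $c_0\to\infty$. At a given point $(y,\eta,\rho)$, use the norm
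\[
\|V\|=\max_l\,e^{2|y-\rho_l|}(|A_l|+|B_l|).
\]
The matrix $S$ couples only neighboring thresholds, through entries bounded by $Ce^{-\alpha(\rho_{l+1}-\rho_l)}$. Hence $\|S\|\le Ce^{-(\alpha-2)/L}$. Fix $c_0$ so that $\alpha\ge3$ and $\|S\|\le1/2$. Then $V=(1-S)^{-1}F$ is the only solution, and it extends $\widehat R$ holomorphically to $\operatorname{Re}\omega\ge c_0$.

Let $\partial^k$ be a derivative of order $k\le2$ in $(x,y,\eta,\rho)$. Every exponential above has the form $e^{-\phi\delta}$ with a distance $\delta\ge0$, and
\[
|\partial^ke^{-\phi\delta}|\le C|\omega|^k(1+\delta)^ke^{-3\delta}\le C|\omega|^ke^{-2\delta}.
\]
So $\|\partial^kS\|\le C|\omega|^k$ and $\|\partial^kF\|\le C|\omega|^{k-1}$. Differentiating $V=SV+F$ gives $\|\partial^kV\|\le C|\omega|^{k-1}$. Therefore
\begin{equation}\label{eq:Rhat}
|\partial^k\widehat R(\omega)|\le C|\omega|^{k-1}\sum_le^{-2|x-\rho_l|-2|y-\rho_l|}\le C|\omega|^{k-1}w(x)e^{-|x-y|}.
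\end{equation}

\textit{Step 3: inversion.}
For $t>0$ let
\begin{equation}\label{eq:inv}
R^t=\frac1{2\pi\ii}\int_{c_0-\ii\infty}^{c_0+\ii\infty}e^{t\omega^2}\,\widehat R(\omega)\,2\omega\vd\omega .
\end{equation}
On this line $|e^{t\omega^2}|=e^{t(c_0^2-(\operatorname{Im}\omega)^2)}$, and $\omega\widehat R(\omega)$ is bounded. For real $\omega_0>c_0$, Fubini's theorem gives
\[
\int_0^\infty e^{-\omega_0^2t}R^t\vd t=\frac1{2\pi\ii}\int_{c_0-\ii\infty}^{c_0+\ii\infty}\frac{2\omega\widehat R(\omega)}{\omega_0^2-\omega^2}\vd\omega=\widehat R(\omega_0).
\]
For the last equality we closed the contour to the right, where the integrand is $O(|\omega|^{-2})$. By uniqueness of Laplace transforms and continuity in $t$, we get $R_{ij}=R^1$. The bound \eqref{eq:Rhat} allows us to differentiate \eqref{eq:inv} under the integral, and it gives the stated estimates. The case $y=\rho_j$ follows by right continuity.
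\end{proof}

Let $s=\nabla_\eta\log q$ be the score. Let $\kappa_{\eta,\rho}(x,y)=\sigma(y)^2q_{\eta,\rho}(x,y)$, where the step function $\sigma(\cdot)$ is the one determined by $(\eta,\rho)$. The function $\kappa$ is continuous in $(x,y)$, because $q(x,y)/m(y)$ is.

\begin{lemma}\label{lem:reg}
The following statements hold uniformly in $x$ and over $\cP_L$.
\begin{enumerate}[i)]
\item For every $M$ there is $c_M>0$ such that $q(x,y)\ge c_M$ when $|x-y|\le M$.
\item We have $|\nabla_\eta\sqrt q|\le Ce^{-|x-y|/2}$. Under the laws $q(x,y)\vd y$, the score is centered and $|s|^2$ is uniformly integrable. As $\tau\to0$,
\begin{equation}\label{eq:dqm}
\int\Big(\sqrt{q_{\eta+\tau,\rho}}-\sqrt{q}-\tfrac12(\tau\cdot s)\sqrt q\Big)^2(x,y)\vd y=o(|\tau|^2).
\end{equation}
\item If $(\eta,\rho')\in\cP_L$ and $|\rho'-\rho|\le1$, then
\[
|\kappa_{\eta,\rho'}-\kappa_{\eta,\rho}|(x,y)\le C|\rho'-\rho|\,w(x)e^{-|x-y|},
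\qquad
\int|q_{\eta,\rho'}-q_{\eta,\rho}|(x,y)\vd y\le C|\rho'-\rho|\,w(x).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
i) We use the standard chaining argument. Here $p_t$ and $m$ belong to the process with parameters $(\eta,\rho)$. Its coefficients are bounded, so for some constant $M_0$ the density $p_{1/2}(x,\cdot)$ gives mass at least $1/2$ to $[x-M_0,x+M_0]$. On that interval $m(x)/m(y)\ge c$. Symmetry and the Cauchy--Schwarz inequality give
\[
q(x,x)=\int p_{1/2}(x,y)^2\,\frac{m(x)}{m(y)}\vd y\ge c.
\]
By Lemma~\ref{lem:density}, $\kappa$ is uniformly Lipschitz in $y$. So $q(x,y)\ge c$ for $|x-y|\le\varepsilon$, with a constant $\varepsilon>0$. Scaling with $t\le1$ preserves $\cP_L$, and hence $p_t(x,y)\ge c/\sqrt t$ for $|x-y|\le\varepsilon\sqrt t$.

Choose an integer $\ell$ with $M/\ell\le\varepsilon/(3\sqrt\ell)$. Apply the Chapman--Kolmogorov equation with $\ell$ steps of length $1/\ell$, keeping the $k$th intermediate point within $\varepsilon/(3\sqrt\ell)$ of $x+k(y-x)/\ell$. This proves i).

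ii) The first bound is Glaeser's inequality \cite{Glaeser}. By Lemma~\ref{lem:density} on $\cP_{2L}$, the density $q$ and its second $\eta$-derivatives are at most $E:=Ce^{-|x-y|}$. If $\partial$ is the derivative in one coordinate of $\eta$, positivity and Taylor's formula give
\[
0\le q+t\,\partial q+Et^2/2\qquad\text{for }|t|\le1/(2L).
\]
Taking $|t|=\sqrt{q/E}/(2L)$ with the appropriate sign yields $|\partial q|\le C\sqrt{qE}$, as claimed.

The score is centered by differentiation under the integral. It is bounded by $C_M$ on $\{|x-y|\le M\}$ by i), and $\int_{|x-y|>M}|s|^2q\vd y\le Ce^{-M}$. This gives uniform integrability. On $\{|x-y|\le M\}$ the second $\eta$-derivatives of $\sqrt q$ are also bounded. So the left side of \eqref{eq:dqm} is at most $C_M|\tau|^4+Ce^{-M}|\tau|^2$ for every $M$.

iii) Along the segment from $\rho$ to $\rho'$, the points $x$ and $y$ change regime finitely often. At each change, the formulas for $\kappa$ given by Lemma~\ref{lem:density} agree, since $\kappa$ is continuous in $(x,y)$. So $\kappa$ is continuous and piecewise $C^1$ along the segment. The Gaussian term does not depend on $\rho$, and $w$ changes by a bounded factor. This gives the first bound.

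The two volatility functions differ only on a set of length at most $d|\rho'-\rho|$, within distance $1$ of the thresholds. On that set both densities are at most $Cw(x)$. The second bound follows.
\end{proof}

\subsection{Ergodic averages and the information matrix}\label{sec:lln}

Fix a compact set $\cK\subset\Theta$ and a number $\bar h\ge1$. For $\vt\in\cK$ and $h\le\bar h$, put
\[
Y_k=X_{kh}/\sqrt h,\qquad \eta=(\sqrt h\,b,\sigma),\qquad\rho=r/\sqrt h .
\]
By \eqref{eq:scaling}, the chain $(Y_k)$ has transition density $q_{\eta,\rho}$ and invariant density $\nu(y)=\sqrt h\,\mu(\sqrt h\,y)$. All these pairs $(\eta,\rho)$ lie in one set $\cP_L$.

\begin{lemma}\label{lem:lln}
Let $\vt\in\cK$, $h\le\bar h$ and $T=Nh\ge1$. If $|f|\le1+h^{-1/2}w$, then
\[
\nu(|f|)\le C\qquad\text{and}\qquad\EE_\vt\Big|\frac1N\sum_{k<N}f(Y_k)-\nu(f)\Big|\le\frac C{\sqrt T},
\]
where $C$ depends only on $\cK$, $\bar h$ and $x_0$.
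\end{lemma}

\begin{proof}
Lemma~\ref{lem:density}, \eqref{eq:scaling} and the Chapman--Kolmogorov equation give $p_t\le C(t\wedge1)^{-1/2}$. By symmetry,
\begin{equation}\label{eq:dom}
p_t(x_0,y)=\mu(y)\,p_t(y,x_0)/\mu(x_0)\le C\mu(y)\qquad\text{for }t\ge1.
\end{equation}
Uniformly over $\cK$, the density $\mu$ is comparable on each half-line to $e^{-\gamma|x|}$, with $\gamma=2b_0/\sigma_0^2$ or $\gamma=2|b_d|/\sigma_d^2$. Hardy's inequality
\[
\int_0^\infty(g-g(0))^2e^{-\gamma x}\vd x\le4\gamma^{-2}\int_0^\infty (g')^2e^{-\gamma x}\vd x
\]
therefore gives the Poincar\'e inequality $\operatorname{Var}_\mu(g)\le C\mu((\sigma g')^2)$. So the semigroup $P_t$ contracts centered functions in $L^2(\mu)$ by the factor $e^{-ct}$.

The function $h^{-1/2}w(\cdot/\sqrt h)$ has Lebesgue integral $2d$, and $\mu$ is bounded. Hence $\nu(|f|)\le C$, and $F:=f(\cdot/\sqrt h)-\nu(f)$ satisfies
\[
\mu(|F|)\le C,\qquad\|F\|_\infty\le Ch^{-1/2},\qquad\|P_t|F|\|_\infty\le C(t\wedge1)^{-1/2}.
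\]
Thus $|\mu(FP_tF)|$ is at most $Ch^{-1/2}$ for $t=0$, and at most $Ct^{-1/2}$ for $0<t\le1$. For $t\ge1$ it is at most $e^{-c(t-1)}\|P_{1/2}F\|_\infty^2\le Ce^{-ct}$. Consequently $\sum_{k\ge0}|\mu(FP_{kh}F)|\le C/h$. Under $\PP_\mu$, a sum of at most $N$ consecutive terms $F(X_{kh})$ then has second moment at most $CN/h$.

Let $k_0=\lceil1/h\rceil$. By \eqref{eq:dom}, the same bound holds for the sum over $k_0\le k<N$ when the process starts at $x_0$. The terms with $k<k_0$ have total $L^1$ norm at most $C/h$. Dividing by $N$ gives the bound $C/\sqrt T+C/T$.
\end{proof}

Define
\[
\cJ(x)=\int ss^\top q\,(x,y)\vd y,\qquad
H^2(x;\eta',\rho')=\int\big(\sqrt{q_{\eta',\rho'}}-\sqrt{q_{\eta,\rho}}\big)^2(x,y)\vd y .
\]
Both are bounded, and $\cI_h(\vt)=\nu(\cJ)$ for $h>0$.

From now on, $h_N\to h_\infty$ and $\vt^N\to\vt$. The symbols $h,\eta,\rho,q,\nu,w,\cJ,H$ refer to $(h_N,\vt^N)$. We put $\eta^\infty=\lim\eta$.

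\begin{lemma}\label{lem:info}
The matrix $\cI_h(\vt)$ is continuous and positive definite on $[0,\infty)\times\Theta$. For every fixed $\eta'$, the quantity $\nu(H^2(\cdot\,;\eta',\rho))$ converges as $N\to\infty$, and its limit is positive unless $\eta'=\eta^\infty$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:density}, if $x\in I_j$ and $w(x)\to0$, then
\begin{equation}\label{eq:far}
q(x,x+\cdot)-g_j\to0,\qquad\nabla_\eta q(x,x+\cdot)-\nabla_\eta g_j\to0
\end{equation}
locally uniformly, and uniformly over $\cP_L$. The integrands defining $\cJ$ and $H^2$ are bounded by $Ce^{-|x-y|}$. The invariant density $\mu$ depends continuously on the parameter in $L^1$.

Suppose $h_\infty=0$. For each $x$ that is not a threshold of $\vt$, we have $w(x/\sqrt h)\to0$. The law $\cN(\beta_j,\sigma_j^2)$ has information $\operatorname{diag}(\sigma_j^{-2},2\sigma_j^{-2})$. So \eqref{eq:far} and dominated convergence give
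\[
\nu(\cJ)\to\cI_0(\vt),\qquad
\nu(H^2(\cdot\,;\eta',\rho))\to\sum_j\mu(I_j)\int\Big(\sqrt{g_j^{\eta'}}-\sqrt{g_j^{\eta^\infty}}\Big)^2,
\]
where the weights $\mu(I_j)$ are those of $\vt$, and the superscript indicates the parameter of $g_j$. This settles the case $h_\infty=0$.

Suppose $h_\infty>0$. Then $\rho$ converges too. By dominated convergence, both quantities tend to their values at the limiting parameters. It remains to prove positivity for fixed $(\eta,\rho)$. Continuity and symmetry of $q(x,y)/m(y)$ give
\begin{equation}\label{eq:ident}
\frac{q(x,\rho_l+)}{q(x,\rho_l-)}=\frac{\sigma_{l-1}^2}{\sigma_l^2},
\qquad\text{and}\qquad
\frac{q(x,y)}{q(y,x)}=e^{2\beta_j(y-x)/\sigma_j^2}\quad\text{for }x,y\in I_j.
\end{equation}
If $\nu(H^2(\cdot\,;\eta',\rho))=0$, then $q_{\eta',\rho}=q_{\eta,\rho}$ everywhere, by piecewise continuity. Letting $x\to-\infty$ in \eqref{eq:far} identifies $\sigma_0$. The first identity in \eqref{eq:ident} then identifies every $\sigma_l$, and the second identifies every $\beta_j$. So $\eta'=\eta$.

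If $\tau^\top\nu(\cJ)\tau=0$, then $\tau\cdot\nabla_\eta q\equiv0$. By \eqref{eq:far}, the $\sigma_0$-coordinate of $\tau$ vanishes. Differentiating the two identities \eqref{eq:ident} in the direction $\tau$ shows, in the same order, that all other coordinates vanish.
\end{proof}

\subsection{Proof of Theorem~\ref{th:opt}-i): local behavior of the likelihood}\label{sec:local}

Take $\bar h\ge\sup h_N$. Let $\cK$ contain the support of $\pi$ and be the product of a compact set for $(b,\sigma)$ and one for $r_J$. We write $\PP,\EE$ for $\PP_{\vt^N},\EE_{\vt^N}$, and $\EE_k$ for the expectation given $Y_0,\dots,Y_k$. Sums over $k$ run from $0$ to $N-1$, and $N$ is large. Put
\[
n:=N\sqrt h=\sqrt{NT_N}\to\infty.
\]
In the rescaled variables, the local parameter $z=(u,v)$ corresponds to $(\eta+u/\sqrt N,\ \rho+v/n)$, with $v_l=0$ for $l\notin J$.

We have $q(x,\rho_l\pm)\le Cw(x)$. By invariance, $h^{-1/2}\int\nu(x)q(x,\rho_l\pm)\vd x=h^{-1/2}\nu(\rho_l\pm)\to\lambda_l^\pm$. Lemmas~\ref{lem:lln} and~\ref{lem:info} therefore give
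\begin{equation}\label{eq:averages}
\frac1N\sum_k\cJ(Y_k)\convp\cI,\qquad
\frac1n\sum_kq(Y_k,\rho_l\pm)\convp\lambda_l^\pm,\qquad
\frac1n\,\EE\sum_kw(Y_k)\le C.
\end{equation}
Define
\[
s_k=s(Y_k,Y_{k+1}),\qquad\Delta_N=N^{-1/2}\sum_ks_k,\qquad\Pi_{l,N}=\sum_k\delta_{n(Y_{k+1}-\rho_l)}.
\]

\textit{Step 1: joint limit of the score and the counts.}
Fix $t\in\RR^{2d+2}$ and compactly supported step functions $f_l$, $l\in J$. Let
\[
\psi_k=\EE_k\exp\Big(\ii\,\frac{t\cdot s_k}{\sqrt N}+\ii\sum_{l\in J}f_l\big(n(Y_{k+1}-\rho_l)\big)\Big).
\]
By Lemma~\ref{lem:reg}-ii), $\EE_ke^{\ii t\cdot s_k/\sqrt N}=1-t^\top\cJ(Y_k)t/(2N)+o(1/N)$, with a deterministic bound on the error.

The functions $f_l$ contribute only on disjoint windows of length $O(1/n)$ around the points $\rho_l$. On these windows $|\nabla_\eta q|+|\partial_yq|\le Cw(Y_k)$. Replacing $e^{\ii t\cdot s_k/\sqrt N}$ by $1$ there costs $O(w(Y_k)/(n\sqrt N))$. Replacing $q(Y_k,y)$ by $q(Y_k,\rho_l\pm)$ costs $O(w(Y_k)/n^2)$. So, uniformly,
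\[
\psi_k-1=-\frac{t^\top\cJ(Y_k)t}{2N}+\frac1n\sum_{l\in J}\sum_\pm q(Y_k,\rho_l\pm)\int_{\RR_\pm}(e^{\ii f_l}-1)+o\Big(\frac1N+\frac{w(Y_k)}n\Big).
\]
Thus $\max_k|\psi_k-1|\to0$ and $\sum_k|\psi_k-1|=O_\PP(1)$. By \eqref{eq:averages},
\[
\prod_k\psi_k\convp\exp\Big(-\frac12t^\top\cI t+\sum_{l\in J}\sum_\pm\lambda_l^\pm\int_{\RR_\pm}(e^{\ii f_l}-1)\Big).
\]
We now use the principle of conditioning \cite{Jak}, \cite[Section~VIII.1]{JS}: if the product of the conditional characteristic functions of an adapted array converges in probability to a nonzero constant, then the characteristic function of the row sum converges to that constant. Hence $\Delta_N$ and any finite family of counts $\Pi_{l,N}(v_l)$ converge jointly in law to $\Delta$ and the counts $\Pi_l(v_l)$, with $\Delta$ and the $\Pi_l$ independent.

\textit{Step 2: moving drift and volatility.}
Let $U_k=(q_{\eta+u/\sqrt N,\rho}/q)^{1/2}(Y_k,Y_{k+1})-1$. By \eqref{eq:dqm},
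\[
U_k=\frac{u\cdot s_k}{2\sqrt N}+\varepsilon_k,\qquad\EE_k\varepsilon_k^2=o(1/N)\ \text{ uniformly}.
\]
Uniform integrability gives $\max_k|s_k|/\sqrt N\convp0$ and, by truncation, $N^{-1}\sum_k(s_ks_k^\top-\cJ(Y_k))\convp0$. So $\max_k|U_k|\convp0$, and both $\sum_kU_k^2$ and $\sum_k\EE_kU_k^2$ tend to $u^\top\cI u/4$ in probability. Moreover $\sum_k(U_k-\EE_kU_k)=u\cdot\Delta_N/2+o_\PP(1)$. Finally $2\EE_kU_k=-\EE_kU_k^2$, because $\EE_k(1+U_k)^2=1$. Expanding $2\sum_k\log(1+U_k)$, we obtain
\begin{equation}\label{eq:lan}
\log Z_N(u,0)=u\cdot\Delta_N-\tfrac12u^\top\cI u+o_\PP(1).
\end{equation}

\textit{Step 3: moving the thresholds.}
Let $\kappa^v=\kappa_{\eta,\rho+v/n}$, let $\sigma^v(\cdot)$ be the corresponding volatility function, and put $V_k=(\kappa^v/\kappa)(Y_k,Y_{k+1})-1$. With the volatilities of $\vt^N$, we have exactly
\[
Z_N(0,v)=\prod_{l\in J}\Big(\frac{\sigma_l^2}{\sigma_{l-1}^2}\Big)^{\Pi_{l,N}(v_l)}\prod_k(1+V_k).
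\]
Both $\kappa/\sigma^2$ and $\kappa^v/(\sigma^v)^2$ are probability densities in $y$. Hence, by Lemmas~\ref{lem:density} and~\ref{lem:reg}-iii),
\begin{align*}
\EE_kV_k&=\int\kappa^v(Y_k,y)\Big(\frac1{\sigma(y)^2}-\frac1{\sigma^v(y)^2}\Big)\vd y\\
&=\sum_{l\in J}\frac{v_l}n\big(q(Y_k,\rho_l+)-q(Y_k,\rho_l-)\big)+O\Big(\frac{w(Y_k)}{n^2}\Big).
\end{align*}
So $\sum_k\EE_kV_k\convp\sum_l(\lambda_l^+-\lambda_l^-)v_l$.

Write $V_k=V_k'+V_k''$ with $V_k'=V_k\ind{\{|Y_{k+1}-Y_k|\le M\}}$. Lemma~\ref{lem:reg}-i) and iii) give
\[
|V_k'|\le C_Mw(Y_k)/n,\qquad\EE_k|V_k''|\le Ce^{-M}w(Y_k)/n.
\]
By \eqref{eq:averages}, $\EE\sum_k(V_k')^2\le C_M/n$ and $\EE\sum_k|V_k''|\le Ce^{-M}$. Letting $N\to\infty$ and then $M\to\infty$, we see that $\sum_k(V_k-\EE_kV_k)$ and $\sum_kV_k^2$ tend to $0$ in probability. The counts are tight by Step~1, so
\begin{equation}\label{eq:poisson}
\log Z_N(0,v)=\sum_{l\in J}\Big(\Pi_{l,N}(v_l)\log\frac{\lambda_l^-}{\lambda_l^+}+(\lambda_l^+-\lambda_l^-)v_l\Big)+o_\PP(1).
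\end{equation}

\textit{Step 4: moving both.}
The sequence $\vt^N+\Lambda_N^{-1}(u,0)$ also tends to $\vt$, and it has the same thresholds as $\vt^N$. By Step~3 applied to this sequence, $\log(Z_N(u,v)/Z_N(u,0))$ equals the right side of \eqref{eq:poisson}, with an error that vanishes in probability under $\PP_{\vt^N+\Lambda_N^{-1}(u,0)}$. By \eqref{eq:lan}, Step~1 and Le Cam's first lemma, these laws of the observations and the laws under $\PP_{\vt^N}$ are mutually contiguous. So the error vanishes under $\PP_{\vt^N}$ as well. Adding \eqref{eq:lan} and using Step~1 completes the proof.\qed

\subsection{Global behavior of the likelihood}\label{sec:global}

Put $\cU_N=\Lambda_N(\cK-\vt^N)$. We do not assume any rate of growth for $T_N$. For this reason we separate all parameter values on a single event, whose probability may tend to one slowly.

\begin{lemma}\label{lem:global}
There are events $\Omega_N$ with $\PP(\Omega_N)\to1$ such that, for large $N$ and all $z,z'\in\cU_N$,
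\[
\EE|Z_N(z)-Z_N(z')|\le C|z-z'|,\qquad
\EE\big[Z_N(z)^{1/2}\ind{\Omega_N}\big]\le Ce^{-c\sqrt{|z|}}.
\]
\end{lemma}

\begin{proof}
\textit{Step 1: the first bound.}
The left side is the $L^1$ distance between two laws of the observations. We may assume $|z-z'|\le1$, and we may change $u$ and $v$ separately.

When $u$ changes, each transition has Hellinger affinity at least $1-C|u-u'|^2/N$, by Lemma~\ref{lem:reg}-ii). The affinity of the two laws is then at least $1-C|u-u'|^2$, so their $L^1$ distance is at most $C|u-u'|$.

When $v$ changes, the $L^1$ distance is at most the expected sum of the $L^1$ distances between the transitions, by telescoping. This is at most $C|v-v'|$, by Lemma~\ref{lem:reg}-iii) and Lemma~\ref{lem:lln}, which is uniform over $\cK$.

\textit{Step 2: reduction of the second bound.}
For $z=(u,v)$ write $\eta'=\eta+u/\sqrt N$ and $\rho'=\rho+v/n$, and put
\[
\cH(z)^2=\sum_kH^2(Y_k;\eta',\rho').
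\]
Since $\int\sqrt{q_{\eta',\rho'}\,q}\vd y=1-H^2/2\le e^{-H^2/2}$, successive conditioning gives $\EE[Z_N(z)^{1/2}e^{\cH(z)^2/2}]\le1$. It is therefore enough to find $\Omega_N$ on which
\begin{equation}\label{eq:sep}
\cH(z)^2\ge c(\sqrt{|z|}-1)\qquad\text{for all }z\in\cU_N.
\end{equation}

\textit{Step 3: the event.}
Let $\Omega_N$ be the event on which
\begin{enumerate}[(a)]
\item $\sum_kw(Y_k)\le Cn$;
\item $\#\{k:|Y_k-\rho_l|\le1\}\ge cn$ for every $l$;
\item $\cH(u,0)\ge c|u|$ whenever $(u,0)\in\cU_N$.
\end{enumerate}
For suitable constants, (a) and (b) hold with probability tending to one, by Lemma~\ref{lem:lln} and because $h^{-1/2}\nu([\rho_l-1,\rho_l+1])$ is bounded below.

For (c), put $\tau=\eta'-\eta=u/\sqrt N$. By \eqref{eq:dqm} and the triangle inequality,
\[
N^{-1/2}\cH(u,0)\ge\frac12\Big(\tau^\top\frac1N\sum_k\cJ(Y_k)\,\tau\Big)^{1/2}-o(|\tau|).
\]
The matrix $\cI$ is positive definite. So there is $\varepsilon>0$ such that, with probability tending to one, the inequality in (c) holds for all $|\tau|\le\varepsilon$.

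Next, $N^{-1/2}\cH(u,0)$ is a Lipschitz function of $\eta'$ on the compact box defining $\cP_L$, with a deterministic constant, by Lemma~\ref{lem:reg}-ii). By Lemmas~\ref{lem:lln} and~\ref{lem:info} it converges in probability at each $\eta'$, and hence uniformly. The limit is deterministic, continuous, and positive away from $\eta^\infty$. So it is bounded below on $\{|\eta'-\eta^\infty|\ge\varepsilon/2\}$. Since $\tau$ is bounded, this covers $|\tau|>\varepsilon$. Thus $\PP(\Omega_N)\to1$.

\textit{Step 4: a misplaced threshold is detected for every $\eta'$.}
Let $\delta_l=\min_j|\rho_l-\rho_j'|$, which vanishes for $l\notin J$. Take $l\in J$ and $|x-\rho_l|\le1$. Because $\vt\in\Theta_\pi$, the function $\sqrt{q(x,\cdot)}$ has at $\rho_l$ a jump of size
\[
\sqrt{\kappa(x,\rho_l)}\,\big|\sigma_l^{-1}-\sigma_{l-1}^{-1}\big|\ge c_1>0.
\]
The function $\sqrt{q_{\eta',\rho'}(x,\cdot)}$ has no jump in $(\rho_l-\delta_l,\rho_l+\delta_l)$. Between their jumps, both functions are uniformly Lipschitz on $[x-2,x+2]$, by Lemmas~\ref{lem:density} and~\ref{lem:reg}-i).

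Hence there is a constant $\varepsilon_1\in(0,1/(3L)]$ such that, for $0<t<\delta_l\wedge\varepsilon_1$, the two functions differ by at least $c_1/4$ at one of the points $\rho_l\pm t$. Integrating over $t$ gives
\[
H^2(x;\eta',\rho')\ge c\,(\delta_l\wedge\varepsilon_1).
\]
Suppose that $\delta_l<\varepsilon_1$ for all $l$. Then the index of the point $\rho_j'$ nearest to $\rho_l$ is strictly increasing in $l\in\{1,\dots,d\}$. It must therefore equal $l$, and $\max_l\delta_l=|v|/n$. In this case, and also when some $\delta_l\ge\varepsilon_1$, (b) gives
\begin{equation}\label{eq:sepv}
\cH(u,v)^2\ge c\,(|v|\wedge n)\qquad\text{on }\Omega_N.
\end{equation}

\textit{Step 5: proof of \eqref{eq:sep}.}
Let $|v|\le n$. The triangle inequality, the bound $(\sqrt x-\sqrt y)^2\le|x-y|$, Lemma~\ref{lem:reg}-iii), (a) and (c) give
\[
\cH(u,v)\ge\cH(u,0)-C\sqrt{|v|}\ge c|u|-C\sqrt{|v|}.
\]
Together with \eqref{eq:sepv}, this yields $\cH(u,v)^2\ge c(|u|^2+|v|)$, which implies \eqref{eq:sep}. If $|v|>n$, then \eqref{eq:sepv} gives $\cH(z)^2\ge cn\ge c\sqrt N\ge c\sqrt{|z|}$, because $|z|\le CN$ on $\cU_N$.
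\end{proof}

\subsection{Proofs of Theorem~\ref{th:main} and Theorem~\ref{th:opt}-ii)}\label{sec:end}

We adapt the arguments of \cite[Chapter~I]{IK} to bounds that hold only on $\Omega_N$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $\pi_N(z)=\pi(\vt^N+\Lambda_N^{-1}z)$. These functions are uniformly bounded and vanish outside $\cU_N$. They tend to $\pi(\vt)>0$ locally uniformly. By \eqref{eq:est},
\begin{equation}\label{eq:ratio}
\Lambda_N(\widetilde\vt_N-\vt^N)=\frac{\int zZ_N(z)\pi_N(z)\vd z}{\int Z_N(z)\pi_N(z)\vd z}.
\end{equation}

Let $\cQ$ be a bounded cube; it lies in $\cU_N$ for large $N$. We have $\EE Z_N(z)=1$, and the first bound of Lemma~\ref{lem:global} passes to $Z$ by Fatou's lemma. So the integrals below are approximated in $L^1$ by Riemann sums, uniformly in $N$. Theorem~\ref{th:opt}-i) then gives
\begin{equation}\label{eq:box}
\Big(\int_\cQ Z_N,\ \int_\cQ zZ_N\Big)\convl\Big(\int_\cQ Z,\ \int_\cQ zZ\Big).
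\end{equation}

Now let $\cQ$ be a unit lattice cube at distance $\ell$ from the origin. Divide it into $M^D$ equal cubes, and choose a point $z_j\in\cU_N$ in each one that meets $\cU_N$. Then
\[
\int_{\cQ\cap\cU_N}Z_N\le M^{-D}\sum_jZ_N(z_j)+E,
\]
where $E\ge0$ has mean at most $C/M$. By subadditivity of the square root and Lemma~\ref{lem:global},
\[
\EE\Big[\ind{\Omega_N}\Big(\int_{\cQ\cap\cU_N}Z_N\Big)^{1/2}\Big]\le CM^{D/2}e^{-c\sqrt\ell}+CM^{-1/2}.
\]
With $M=\lceil e^{c\sqrt\ell/D}\rceil$, this is at most $Ce^{-c'\sqrt\ell}$ for some $c'>0$. Summing over the cubes, for integers $K\ge1$,
\[
\EE\Big[\ind{\Omega_N}\Big(\int_{|z|>K}(1+|z|)Z_N\pi_N\Big)^{1/2}\Big]\le C\sum_{\ell\ge K}\ell^De^{-c'\sqrt\ell}.
\]
The right side does not depend on $N$ and tends to $0$ as $K\to\infty$. Also $Z>0$ and $\int(1+|z|)Z<\infty$ a.s. Together with \eqref{eq:box} and $\PP(\Omega_N)\to1$, this shows that \eqref{eq:ratio} converges in law to
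\[
\frac{\int zZ(z)\vd z}{\int Z(z)\vd z}=\big(\cI^{-1}\Delta,(\zeta_l)_{l\in J}\big),
\]
which we identify with $\chi$. This proves i).

For ii), every subsequence has a further subsequence along which $h_N$ converges, and the proof of i) applies along it. The conclusion follows from the continuity of $\cI$ in Lemma~\ref{lem:info} and Slutsky's lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}-ii)]
Theorem~\ref{th:main}-i) applies to $\vt^N=\vt+\Lambda_N^{-1}z_N$ for any bounded sequence $z_N$. So the supremum for $\widetilde\vt_N$ tends to $\EE[(a\cdot\chi)^2\wedge K^3]$. Monotone convergence gives the claimed equality.

For the lower bound, let $\cQ=[-K,K]^D$ and project $a\cdot\Lambda_N(\vt_N^*-\vt)$ onto the interval $a\cdot\cQ$. This does not increase the error. For large $K$ it also makes the squared error smaller than $K^3$. The supremum is therefore at least the quadratic Bayes risk for the uniform prior on $\cQ$, which is
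\[
\frac1{(2K)^D}\int_\cQ\EE_{\vt+\Lambda_N^{-1}z}\big[(a\cdot(\bar z_N-z))^2\big]\vd z,
\]
where $\bar z_N$ is the corresponding posterior mean.

For a cube $\cQ'$ put $\chi_{\cQ'}=\int_{\cQ'}zZ/\int_{\cQ'}Z$. By \eqref{eq:box} with $\vt^N=\vt+\Lambda_N^{-1}z$, the variable $\bar z_N-z$ converges in law to $\chi_{\cQ-z}$. By Fatou's lemma, the lower limit in $N$ of the Bayes risk is at least
\[
2^{-D}\int_{(-1,1)^D}\EE\big[(a\cdot\chi_{\cQ-Ky})^2\big]\vd y.
\]
For each such $y$, the cubes $\cQ-Ky$ increase to $\RR^D$ as $K\to\infty$, so $\chi_{\cQ-Ky}\to\chi$ a.s. A second use of Fatou's lemma completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bias}}\label{sec:bias}

Write $h=h_N$, $T=T_N$ and $\mu_\pm=\mu(\RR_\pm)=|b_\mp|/(b_-+|b_+|)$. For $\pm x\ge0$, equation \eqref{eq:sde} started at $x$ gives
\[
\EE_x[X_h-x]=hb_\pm\pm(b_-+|b_+|)\int_0^h\PP_x(\pm X_t<0)\vd t .
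\]
Put $F_\pm(x)=\ind{\{\pm x\ge0\}}h^{-1}\int_0^h\PP_x(\pm X_t<0)\vd t$. Then $0\le F_\pm\le1$, and $\mu(F_\pm)=\epsilon(h)$ by reversibility. We obtain
\[
\frac{Q_N^\pm}T\,(\widehat b_N^\pm-b_\pm)=\pm\frac{b_-+|b_+|}N\sum_kF_\pm(X_{kh})+\frac{M_N^\pm}T,
\]
where $M_N^\pm$ is a sum of $N$ martingale differences, each of variance at most $Ch$. So $M_N^\pm/T=O_\PP(T^{-1/2})$. By Lemma~\ref{lem:lln},
\[
\frac1N\sum_kF_\pm(X_{kh})=\epsilon(h)+O_\PP(T^{-1/2}),\qquad\frac{Q_N^\pm}T=\mu_\pm+O_\PP(T^{-1/2}).
\]
This gives the expansion of $\widehat b^\pm_N$.

As in \cite{MP}, we compare the two estimators through the discrete Tanaka identity
\[
y^\pm-x^\pm=\pm\ind{\{\pm x\ge0\}}(y-x)+|y|\ind{\{xy<0\}},\qquad x\ne0.
\]
Summing it, and treating the first step separately in case $x_0=0$, gives
\[
|\widehat b_N^\pm-\overline b_N^\pm|\le(|x_0|+|X_h|+|X_T|)/Q_N^\pm.
\]
This is $O_\PP(1/T)$, since $X_T$ is tight by \eqref{eq:dom}.

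Finally, \eqref{eq:scaling} gives
\[
\PP_\mu(X_0>0>X_t)=\sqrt t\int_0^\infty\!\!\int_{-\infty}^0\mu(\sqrt t\,x)\,q_{(\sqrt t\,b,\sigma),0}(x,y)\vd y\vd x .
\]
For $t\le\bar h$, the double integral is bounded above by Lemma~\ref{lem:density}, and bounded away from zero by Lemma~\ref{lem:reg}-i). Integrating over $t\in(0,h)$ yields $c\sqrt h\le\epsilon(h)\le C\sqrt h$.\qed

\begin{thebibliography}{99}\small

\bibitem{BS} A.~N. Borodin and P.~Salminen. \emph{Handbook of Brownian Motion: Facts and Formulae}, 2nd ed. Birkh\"auser, 2002.

\bibitem{BHR} J.~Brutsche, S.~Hahn and A.~Rohde. Self-organized regime switching in null-recurrent dynamics. arXiv:2604.25368, 2026.

\bibitem{BR} J.~Brutsche and A.~Rohde. The level of self-organized criticality in oscillating Brownian motion: $n$-consistency and stable Poisson-type convergence of the MLE. arXiv:2503.07022, 2025.

\bibitem{CH} V.~Chernozhukov and H.~Hong. Likelihood estimation and inference in a class of nonregular econometric models. \emph{Econometrica}, 72, 2004.

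\bibitem{CK} P.~Chigansky and Yu.~A. Kutoyants. On nonlinear TAR processes and threshold estimation. arXiv:1110.0932, 2011.

\bibitem{DF} D.~Dacunha-Castelle and D.~Florens-Zmirou. Estimation of the coefficients of a diffusion from discrete observations. \emph{Stochastics}, 19, 1986.

\bibitem{GS} S.~Ghosal and T.~Samanta. Asymptotic behaviour of Bayes estimates and posterior distributions in multiparameter nonregular cases. \emph{Math. Methods Statist.}, 4, 1995.

\bibitem{Glaeser} G.~Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. \emph{Ann. Inst. Fourier}, 13, 1963.

\bibitem{Gobet} E.~Gobet. LAN property for ergodic diffusions with discrete observations. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 38, 2002.

\bibitem{HZ} Y.~Han and D.~Zhang. Statistical inference for multi-regime threshold Ornstein--Uhlenbeck processes. arXiv:2403.18255, 2024.

\bibitem{HX} Y.~Hu and Y.~Xi. Parameter estimation for threshold Ornstein--Uhlenbeck processes from discrete observations. \emph{J. Comput. Appl. Math.}, 411:114264, 2022.

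\bibitem{IK} I.~A. Ibragimov and R.~Z. Khasminskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.

\bibitem{IM} K.~It\^o and H.~P. McKean. \emph{Diffusion Processes and their Sample Paths}. Springer, 1996.

\bibitem{JS} J.~Jacod and A.~N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer, 2003.

\bibitem{Jak} A.~Jakubowski. Principle of conditioning in limit theorems for sums of random variables. \emph{Ann. Probab.}, 14, 1986.

\bibitem{JLZ} L.~Ji, C.~Li and X.~Zhou. Threshold diffusions. arXiv:2508.17812, 2025.

\bibitem{Kut} Yu.~A. Kutoyants. On identification of the threshold diffusion processes. \emph{Ann. Inst. Statist. Math.}, 64:383--413, 2012.

\bibitem{LeGall} J.-F. Le~Gall. One-dimensional stochastic differential equations involving the local times of the unknown process. \emph{Lecture Notes in Math.}, 1095:51--82, 1984.

\bibitem{LP18} A.~Lejay and P.~Pigato. Statistical estimation of the oscillating Brownian motion. \emph{Bernoulli}, 24:3568--3602, 2018.

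\bibitem{LP20} A.~Lejay and P.~Pigato. Maximum likelihood drift estimation for a threshold diffusion. \emph{Scand. J. Statist.}, 47:609--637, 2020.

\bibitem{MPou} S.~Mazzonetto and P.~Pigato. Drift estimation of the threshold Ornstein--Uhlenbeck process from continuous and discrete observations. \emph{Statist. Sinica}, 34:313--336, 2024.

\bibitem{MP} S.~Mazzonetto and P.~Pigato. Estimation of parameters and local times in a discretely observed threshold diffusion model. arXiv:2403.06858, March 2024.

\bibitem{SC} F.~Su and K.-S. Chan. Quasi-likelihood estimation of a threshold diffusion process. \emph{J. Econometrics}, 189:473--484, 2015.

\bibitem{YTR} T.-H. Yu, H.~Tsai and H.~Rachinger. Approximate maximum likelihood estimation of a threshold diffusion process. \emph{Comput. Statist. Data Anal.}, 142:106823, 2020.

\end{thebibliography}

\end{document}
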